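# When is optimal variable selection possible?

Claude

*Autonomous unpublished manuscript*

**Summary.** Asymptotic efficiency of model selection has long been proved under conditions that limit the number of candidate models. We find the exact condition in Gaussian regression. A list of linear models admits an efficient selection rule on each of its sublists if and only if the fitted vectors of the models with risk at most $r$ have Gaussian width $o(r)$. In that case Mallows' $C_p$ is efficient, and a simple modification of it is also consistent in parametric situations. The condition is the same for loss and for risk, and nothing is assumed about the design or the number of variables. For well-conditioned designs it reduces to Shibata's counting condition, which is therefore necessary for all selection rules. We also prove that on every single list, at every sample size, $C_p$ attains the minimax regret up to a factor of 34.

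**Keywords:** Asymptotic efficiency, Gaussian width, Mallows' $C_p$, Minimax regret, Variable selection

## 1. Introduction

Suppose that a regression function is observed at $n$ fixed design points, so that $y=f+e$ with $f\in\mathbb R^n$ and $e\sim N(0,\sigma^2I_n)$. A finite list $\mathcal A_n$ of linear models is given. Model $\alpha$ is a subspace $V_\alpha$ of dimension $d(\alpha)$, and its least squares fit is the projection $P_\alpha y$. In variable selection, $V_\alpha$ is spanned by some columns of a design matrix, which may have more columns than rows. We take $\sigma=1$ and do not divide by $n$, so the loss and the risk are

$$L_f(\alpha)=\|P_\alpha y-f\|^2,\qquad R_f(\alpha)=\|P_\alpha f-f\|^2+d(\alpha).$$

A selection rule is asymptotically efficient if the loss, or the risk, of its choice is asymptotically equivalent to the smallest one in the list.

Earlier results on this goal are of two kinds. Those of the first kind give sufficient conditions. Shibata (1981) proved the efficiency of a criterion equivalent to $C_p$ (Mallows, 1973) when $\sum_\alpha\delta^{R_f(\alpha)}\to0$ for every $\delta\in(0,1)$. Li (1987) and Shao (1997) treated noise with finitely many moments, assuming $\sum_\alpha R_f(\alpha)^{-m}\to0$. Nonasymptotic versions are due to Baraud (2000), Birgé and Massart (2007) and Cauchois et al. (2021), among others. Beran and Dümbgen (1998) used entropy conditions for diagonal shrinkage. For richer lists there are oracle inequalities in which a code length is added to the benchmark; see Zhang et al. (2026) for recent work.

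Results of the second kind are negative. Donoho and Johnstone (1994) and Foster and George (1994) showed that the oracle risk is unattainable for the list of all subsets of an orthogonal design, and Peng (2025) did the same for model averaging. Birgé and Massart (2007) showed that small penalties break down on certain rich lists. Lower bounds in aggregation (Bellec, 2018; Peng, 2026) concern the worst family of a given cardinality. None of these decides whether efficiency is possible for an arbitrary given list.

Ding, Tarokh and Yang, in the manuscript cited below as DTY, ask for a rule that reaches the smallest loss or risk for a wide range of lists, whether or not a correct model is present. Their Bridge criterion does so under Li's condition and further regularity assumptions. They leave open how efficiency should be formulated in high dimension, and whether it can then be attained. This suggests a question about all rules at once.

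*For which lists of models is efficient selection possible at all? When $C_p$ fails, can a more elaborate rule succeed?*

The purpose of this paper is to answer the question for a list together with its sublists. Two features of DTY lead to this formulation. Their reduction compatibility property (P2) treats a criterion as acting on every sublist, and their high-dimensional procedure selects from whatever sublist an independent screening step delivers. We show that the answer depends on one Gaussian width. We are not aware of an earlier converse to the theorems of Shibata and Li for arbitrary lists and rules. The result is similar in spirit to the characterization of nontrivial consistency of empirical risk minimization (Vapnik, 1998, Chapter 3), where subclasses also play a role. Here the candidates are themselves fitted to the data, and the converse covers all rules.

Section 2 introduces the condition. Section 3 states the characterization, the regret theorem for a single list, and the consequence for adaptive optimality. Section 4 treats high-dimensional variable selection, and Section 5 concludes. All proofs are in the appendices.

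## 2. A condition on the candidate models

Let $w\sim N(0,I_n)$ be independent of $e$, and define

$$W_n(r)=\sup_{f\in\mathbb R^n}E\max_{\alpha\in\mathcal A_n:\ R_f(\alpha)\le r}\langle w,P_\alpha(f+e)\rangle, \tag{1}$$

where an empty maximum is zero. This is the expected Gaussian width of the set of fitted vectors from the models of risk at most $r$. Fix a sequence $r_n\to\infty$, the smallest order of risk at which efficiency is wanted. Our condition is

$$\rho_n:=\sup_{r\ge r_n}\frac{W_n(r)}{r}\longrightarrow0. \tag{W}$$

Intuitively, $N$ well separated fits at distance $\sqrt r$ from $f$ have width of order $\sqrt{r\log N}$. Condition (W) thus says that the number of essentially different fits is subexponential in $r$.

It does not bound the number of models. If all candidates lie in a common subspace of dimension $p$, then $W_n(r)\le\sqrt{pr}+p$. So (W) holds when $p=o(r_n)$, however many candidates there are.

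The $C_p$ rule minimizes

$$G(\alpha)=\|y-P_\alpha y\|^2+2d(\alpha), \tag{2}$$

with ties broken arbitrarily. Replacing 2 by $\lambda$ gives the generalized information criterion $\mathrm{GIC}_\lambda$.

## 3. Performance of $C_p$ and of all other rules

### 3.1. Selection rules and goals

Let $\mathcal B_n\subseteq\mathcal A_n$ be nonempty sublists, and let $L_f^*$ and $R_f^*$ be the minimal loss and risk over $\mathcal B_n$. A rule is any measurable, possibly randomized, map $y\mapsto\hat\alpha\in\mathcal B_n$. It may be tailored to $n$ and $\mathcal B_n$. It is *loss efficient*, respectively *risk efficient*, if

$$\frac{L_f(\hat\alpha)+r_n}{L_f^*+r_n}\to_p1,\qquad\text{respectively}\qquad\frac{R_f(\hat\alpha)+r_n}{R_f^*+r_n}\to_p1, \tag{3}$$

uniformly in $f\in\mathbb R^n$. It is *weakly efficient* if, uniformly in $f$,

$$\frac{\min\{L_f(\hat\alpha),R_f(\hat\alpha)\}+r_n}{R_f^*+r_n}\le1+o_p(1). \tag{4}$$

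Some uniformity is needed in any converse, because for one fixed sequence of regression functions the best model can be named without data.

**Remark 1 (The role of $r_n$).** The usual definition omits $r_n$ from (3) and assumes that $R_f^*$ diverges. Suppose that a unit vector $v$ is orthogonal to all candidates, as happens with fewer than $n$ variables. Then a rule that is efficient in the usual sense, uniformly over $\{f:R_f^*\ge r_n\}$, yields a rule satisfying (3). To see this, replace the coordinate $\langle y,v\rangle$ by an independent $N(\sqrt{r_n},1)$ variable. This makes all risks at least $r_n$, and adds the same constant, at most $r_n$, to all losses and risks. Conversely, under (W), Lemma 1 in Appendix B shows that $C_p$ is efficient in the usual sense, uniformly over $\{f:R_f^*\ge r_n\}$.

### 3.2. When can any rule be efficient?

**Theorem 1.** *For any finite lists $\mathcal A_n$ of linear models and any $r_n\to\infty$, the following are equivalent.*

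*(i) Every sequence of sublists admits a loss efficient rule.*

*(ii) Every sequence of sublists admits a risk efficient rule.*

*(iii) Every sequence of sublists admits a weakly efficient rule.*

*(iv) $C_p$ is loss efficient and risk efficient on every sequence of sublists.*

*(v) Condition (W) holds.*

Thus, if $C_p$ fails on some sublists, there are sublists on which every rule fails. This includes nonlinear penalties, cross-validation and Bayesian rules, even with known variance.

**Remark 2 (Interpretation of the converse).** A rule can deliberately choose a model that picks up unusually little noise, and so achieve a loss below the minimal risk. Among $M$ orthogonal models of dimension $d$, with $\log M$ small relative to $d$, this gains about $2\sqrt{d\log M}$. The squared norm of a signal that can be hidden in one of the models is also about $2\sqrt{d\log M}$. The two effects cancel at first order. The proof uses the next term, whose sign comes from the skewness of the chi-squared distribution. It also has to find a nearly orthogonal family inside an arbitrary list of subspaces.

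**Remark 3 (Unknown variance).** Using $2\hat\sigma^2d(\alpha)$ in (2) changes $G(\alpha)$ by at most $2|\hat\sigma^2-1|R_f(\alpha)$. The proof of (iv) therefore applies over any set of regression functions on which $\hat\sigma^2$ is uniformly consistent.

### 3.3. Can another rule do much better on a single list?

The next result involves neither sublists nor limits. For a fixed list, define the regret

$$\operatorname{reg}(\tilde\alpha,f)=E\{L_f(\tilde\alpha)-L_f^*\}.$$

Let $g$ be a standard Gaussian vector on the linear span of the candidates.

**Theorem 2.** *For every finite list, every rule $\tilde\alpha$ and every $f$,*

$$\operatorname{reg}(C_p,f)\le15\,E\operatorname{reg}\Big(\tilde\alpha,\frac{f+2g}{\sqrt5}\Big)+19\,E\operatorname{reg}(\tilde\alpha,g). \tag{5}$$

*In particular,*

$$\sup_f\operatorname{reg}(C_p,f)\le34\,\inf_{\tilde\alpha}\sup_f\operatorname{reg}(\tilde\alpha,f).$$

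Suppose that the span has dimension $p$, and that some rule has regret at most $\epsilon(R_f^*+r_n)$ for all $f$. Both random regression functions in (5) have expected minimal risk at most $R_f^*+p$. Hence $C_p$ has regret at most $34\epsilon(R_f^*+r_n+p)$. When $p=O(r_n)$, efficiency in expected loss therefore passes from any rule to $C_p$ on the list itself.

For large $p$, the sublists in Theorem 1 cannot be dropped.

**Proposition 1.** *There are lists $\mathcal A_n$ and a sequence $r_n\to\infty$ such that some rule is loss and risk efficient on $\mathcal A_n$ itself, while $C_p$ is neither. In particular, (W) fails for these lists.*

### 3.4. Adaptive optimality

Under (W), choose $t_n\to0$ with $t_n/(\rho_n+r_n^{-1/2})\to\infty$. Let $\hat\alpha_{\rm B}$ be a model of least dimension among those $\alpha\in\mathcal B_n$ with

$$G(\alpha)\le\min_{\mathcal B_n}G+t_n\{d(\alpha)+r_n\}. \tag{6}$$

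Like the Bridge criterion, this rule moves from the $C_p$ choice towards a smaller model. Its form is that of the one-standard-error rule of Breiman et al. (1984). Call $\alpha$ correct if $f\in V_\alpha$.

**Corollary 1.** *Under (W), $\hat\alpha_{\rm B}$ is loss and risk efficient on every sequence of sublists. Moreover, $P(\hat\alpha_{\rm B}=\alpha^c)\to1$ uniformly over those $f$ for which $\mathcal B_n$ has a unique correct model $\alpha^c$ of least dimension and every incorrect model has $R_f(\alpha)\ge2d(\alpha^c)+r_n$.*

By Theorem 1, the combination of consistency and efficiency sought by DTY is thus available on all sublists exactly when (W) holds.

## 4. Variable selection in high dimension

Let $X$ have columns $x_1,\dots,x_{p_n}$ of unit length, with $p_n$ arbitrary. The models are now subsets of $\{1,\dots,p_n\}$. Write $N_n(r)$ for the number of candidates with at most $r$ variables.

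**Theorem 3.** *Suppose that for a fixed $c_0>0$,*

$$\operatorname{eig}_{\min}(X_{\alpha\cup\beta}^{\rm T}X_{\alpha\cup\beta})\ge c_0\qquad\text{for all }\alpha,\beta\in\mathcal A_n. \tag{7}$$

*Then the statements of Theorem 1 hold if and only if*

$$\sup_{r\ge r_n}r^{-1}\log\{1+N_n(r)\}\to0. \tag{8}$$

Condition (8) is equivalent to $\sum_\alpha\delta^{d(\alpha)+r_n}\to0$ for every $\delta\in(0,1)$. This is Shibata's condition for a regression function of squared norm $r_n$ orthogonal to all candidates. Assumption (7) is weaker than the eigenvalue conditions in (10) of DTY, and it allows $p_n>n$. The example in Section 2 shows that some such assumption is needed.

For the list of all subsets with at most $k_n$ variables, $1\le k_n\le p_n$, condition (8) becomes

$$k_n\log(2p_n/k_n)=o(r_n).$$

Efficiency on all sublists is then possible only when approximation error dominates. For structured lists, such as groups, trees or hierarchies of interactions, Theorem 3 reduces the question to counting.

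## 5. Conclusion

In Gaussian regression, one geometric condition determines whether a list and its sublists admit efficient selection. Whenever they do, $C_p$ is efficient, and parametric consistency can be added without a further condition on the list. On any single list, no rule improves the worst-case regret of $C_p$ by more than a universal factor.

Two problems remain open. We have not characterized ratio efficiency for a single list with a large span, and Proposition 1 shows that the answer must take a different form. Also, the impossibility statements apply to every class of noise distributions that contains the Gaussian, but we prove sufficiency only for Gaussian noise.

## References

Alweiss, R., S. Lovett, K. Wu, and J. Zhang (2021). Improved bounds for the sunflower lemma. *Ann. Math. 194*, 795–815.

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields 117*, 467–493.

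Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist. 46*, 30–59.

Beran, R. and L. Dümbgen (1998). Modulation of estimators and confidence sets. *Ann. Statist. 26*, 1826–1856.

Birgé, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields 138*, 33–73.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L., J. Friedman, R. Olshen, and C. Stone (1984). *Classification and Regression Trees*. Wadsworth.

Cauchois, M., A. Ali, and J. Duchi (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353.

Ding, J., V. Tarokh, and Y. Yang. Optimal variable selection in regression models. Manuscript.

Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika 81*, 425–455.

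Foster, D. P. and E. I. George (1994). The risk inflation criterion for multiple regression. *Ann. Statist. 22*, 1947–1975.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist. 28*, 1302–1338.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist. 15*, 958–975.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics 15*, 661–675.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Russo, D. and J. Zou (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inf. Theory 66*, 302–323.

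Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica 7*, 221–242.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika 68*, 45–54.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.

Zhang, Y., W. Liu, and Y. Yang (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

## A. Notation and standard facts

The vectors $e,u,w,g$ are independent and standard Gaussian unless stated otherwise. Put

$$b_f(\alpha)=\|f-P_\alpha f\|^2,\qquad q_\alpha(e)=\|P_\alpha e\|^2-d(\alpha).$$

Then

$$L_f(\alpha)=R_f(\alpha)+q_\alpha(e),\qquad G(\alpha)=\|e\|^2+R_f(\alpha)+2\langle e,f-P_\alpha f\rangle-q_\alpha(e). \tag{9}$$

We use the following facts.

**(F1)** If $F$ is $K$-Lipschitz, then $\log E\exp[\lambda\{F(g)-EF(g)\}]\le\lambda^2K^2/2$. Hence $P\{F(g)\ge EF(g)+x\}\le\exp\{-x^2/(2K^2)\}$, and the maximum of $N$ such centered variables has mean at most $K\sqrt{2\log N}$. For locally Lipschitz $F$, $\operatorname{Var}F(g)\le E\|\nabla F(g)\|^2$ (Boucheron et al., 2013).

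**(F2)** For symmetric $0\preceq A\preceq I$ and $x>0$, each of the events
$$\operatorname{tr}A-g^{\rm T}Ag>2\sqrt{x\operatorname{tr}A^2},\qquad g^{\rm T}Ag>2\operatorname{tr}A+3x$$
has probability at most $\exp(-x)$ (Laurent and Massart, 2000, Lemma 1).

**(F3)** If $f$ is random and independent of $e$, the mutual information satisfies $I(f;y)\le E\|f-x\|^2/2$ for any fixed $x$. By Fano's inequality, an index uniform on $N$ values is identified with probability at most $(I+\log2)/\log N$, where $I$ is its mutual information with the data.

**(F4)** If the functions $F_\alpha$ are 1-Lipschitz, $EF_\alpha(w)\le m$ for all $\alpha$, and $\beta$ is a random index, then $EF_\beta(w)\le m+\sqrt{2I(w;\beta)}$ (Russo and Zou, 2020, with (F1)).

**(F5)** If $N(x)$ is the $x$-packing number of $T\subset\mathbb R^n$, then for a universal $C$,
$$E\sup_{s,t\in T,\ \|s-t\|\le\delta}\langle w,s-t\rangle\le C\int_0^\delta\sqrt{\log N(x)}\,dx$$
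(van der Vaart and Wellner, 1996, Corollary 2.2.8).

For symmetric matrices $S_\alpha$, introducing an independent copy of $e$ and rotating the pair gives

$$E\max_\alpha\pm(e^{\rm T}S_\alpha e-\operatorname{tr}S_\alpha)\le2E\max_\alpha\langle w,S_\alpha u\rangle. \tag{10}$$

With maxima taken over $\mathcal A_n$, define

$$B(r)=\sup_fE\max_{R_f(\alpha)\le r}\langle w,P_\alpha f\rangle,\qquad Q(r)=E\max_{d(\alpha)\le r}\langle w,P_\alpha u\rangle,$$

$$U(r)=E\max_{d(\alpha)\le r}q_\alpha(e),\qquad D(r)=E\max_{d(\alpha)\le r}\{-q_\alpha(e)\}.$$

These satisfy

$$\max(B,Q)\le W_n\le B+Q,\qquad\max(U,D)\le2Q\le U+D. \tag{11}$$

The first inequality follows from Jensen's inequality and from the choice $f=0$, and the second is immediate. The third is (10). The last follows from $2\langle w,P_\alpha u\rangle=q_\alpha\{(u+w)/\sqrt2\}-q_\alpha\{(u-w)/\sqrt2\}$.

## B. Proof of Theorem 1 and Corollary 1

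### B.1. Sufficiency

**Lemma 1.** *Under (W), uniformly in $f$,*

$$\xi:=\max_{\alpha\in\mathcal A_n}\frac{|q_\alpha(e)|+2|\langle e,f-P_\alpha f\rangle|}{R_f(\alpha)+r_n}=O_p(\rho_n+r_n^{-1/2}).$$

*Proof.* Assume $\rho_n\le1$, and let $r=2^jr_n$ with $j\ge0$. Consider the four maxima of $\pm q_\alpha(e)$ and $\pm\langle e,f-P_\alpha f\rangle$ over $\{\alpha:R_f(\alpha)\le r\}$. By (11) each has mean at most $2\rho_nr$. By (F1) each has variance at most $4\{r+U(r)\}\le12r$. Each therefore exceeds $(2\rho_n+xr_n^{-1/2})r$ with probability at most $12\cdot2^{-j}/x^2$. Sum over $j$, and note that every $\alpha$ satisfies $R_f(\alpha)\le2^jr_n\le2\{R_f(\alpha)+r_n\}$ for some $j$. ∎

By (9), both $L_f(\alpha)$ and $G(\alpha)-\|e\|^2$ lie within $\xi\{R_f(\alpha)+r_n\}$ of $R_f(\alpha)$, for all $\alpha$ simultaneously. Hence (v) implies (iv). Clearly (iv) implies (i) and (ii), and (ii) implies (iii). Chebyshev's inequality at a risk minimizer gives $L_f^*\le R_f^*+o_p(R_f^*+r_n)$ uniformly in $f$, so (i) also implies (iii).

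*Proof of Corollary 1.* We have $\xi=o_p(t_n)$ and $d(\alpha)\le R_f(\alpha)$, so any choice satisfying (6) is loss and risk efficient.

For consistency, put $s=d(\alpha^c)+r_n$. The model $\alpha^c$ minimizes the risk, so $G(\alpha^c)\le\min G+2\xi s$ when $\xi<1$. Any other model of dimension at most $d(\alpha^c)$ is incorrect, and so has $G(\alpha)-G(\alpha^c)\ge(1-3\xi)s$. With probability tending to one, $\alpha^c$ satisfies (6) and none of these other models does. ∎

### B.2. Necessity

Assume (iii), and fix any sequence $r=r(n)\ge r_n$. By (11), it suffices to show that $B(r)$, $D(r)$ and $U(r)$ are $o(r)$. We may assume that some model has dimension at most $r$.

By (iii), every sequence of sublists admits a rule such that, for each fixed $K$,

$$\min\{L_f(\hat\alpha),R_f(\hat\alpha)\}\le R_f^*+o_p(r)\quad\text{uniformly over }\{f:R_f^*\le Kr\}. \tag{12}$$

By uniformity, (12) also applies to random $f$ independent of $e$. A sublist constructed along a subsequence is extended arbitrarily to the other values of $n$.

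**Step 1: an entropy bound.** Let $\mathcal V=\bigcup_{d(\alpha)\le r}V_\alpha$, and let $\mathbb B(x,\ell)$ be the ball of radius $\ell$ around $x$. We claim that for all large $n$, and all $x$ and $\ell$, every $\ell/2$-separated subset of $\mathcal V\cap\mathbb B(x,\ell)$ has at most $\exp(202r)$ points.

Since $\mathcal V$ is a cone, we may take $\ell=10\sqrt r$. Apply (12) to the sublist $\{\alpha:d(\alpha)\le r\}$. Loss and risk both dominate $b_f$. So for large $n$ and all $f\in\mathcal V$, we have $b_f(\hat\alpha)\le2r$ with probability at least $3/4$.

Let $y'$ be an independent second observation with mean $f$. By Markov's inequality, $\|P_{\hat\alpha}y'-f\|^2\le6r$ with probability at least $1/2$. As $2\sqrt{6r}<\ell/2$, this event identifies $f$ within the separated set. The two observations carry information at most $\ell^2=100r$, so (F3) proves the claim.

By iteration, $\mathcal V\cap\mathbb B(x,\ell)$ is covered by $\exp(202rj)$ balls of radius $2^{-j}\ell$. By (F5) there is a universal finite function $\omega$ on $(0,2]$, with $\omega(\eta)\to0$ as $\eta\to0$, such that

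$$E\sup\{\langle w,s-t\rangle:\ s,t\in\mathcal V\cap\mathbb B(x,\ell),\ \|s-t\|\le\eta\ell\}\le\omega(\eta)\,\ell\sqrt r. \tag{13}$$

**Step 2: $B(r)=o(r)$.** Otherwise there is an $\epsilon\in(0,1]$ and, along a subsequence, a vector $f_0$ such that

$$E\max_{R_{f_0}(\alpha)\le r}\langle w,v_\alpha\rangle\ge\epsilon r,\qquad v_\alpha=P_\alpha f_0-f_0.$$

The points $P_\alpha f_0$ involved lie in $\mathcal V\cap\mathbb B(f_0,\sqrt r)$. Fix $\eta\le1$ with $\omega(\eta)\le\epsilon/2$. Take a maximal $\eta\sqrt r$-separated family of these $v_\alpha$, and let $N$ be its size. By (13) and (F1), $\epsilon r/2\le\sqrt{2r\log N}$, so $\log N\ge\epsilon^2r/8$.

Sort this family by the integer part of $\|v_\alpha\|^2$. For large $n$ we obtain a sublist $\mathcal B$ with $\log|\mathcal B|\ge\epsilon^2r/9$, on which the values $\|v_\alpha\|^2$ differ by at most one. Put

$$\delta=\epsilon/3,\qquad K=4/(\delta\eta^2),\qquad f_\alpha=Kf_0+\delta v_\alpha\quad(\alpha\in\mathcal B).$$

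If $\alpha$ is uniform on $\mathcal B$ and $f=f_\alpha$, then $I(\alpha;y)\le\delta^2r/2=\epsilon^2r/18$. By (F3), every rule misses $\alpha$ with probability at least $1/2-o(1)$.

We have $b_{f_\alpha}(\alpha)=(K-\delta)^2\|v_\alpha\|^2$, while

$$b_{f_\alpha}(\beta)=\|Kv_\beta-\delta(I-P_\beta)v_\alpha\|^2\ge K^2\|v_\beta\|^2-2K\delta\langle v_\alpha,v_\beta\rangle.$$

For $\beta\ne\alpha$ in $\mathcal B$, it follows that

$$b_{f_\alpha}(\beta)-b_{f_\alpha}(\alpha)\ge(K^2-K\delta)(\|v_\beta\|^2-\|v_\alpha\|^2)+K\delta\|v_\alpha-v_\beta\|^2-\delta^2\|v_\alpha\|^2\ge3r-K^2.$$

Since $d(\alpha)\le r$, both the loss and the risk of $\beta$ exceed $R_{f_\alpha}(\alpha)+r$ for large $n$. Also $R_{f_\alpha}(\alpha)\le(K^2+1)r$. This contradicts (12).

The sequence $r\ge r_n$ was arbitrary, so $B(2r)=o(r)$ as well.

**Step 3: a subspace of dimension $O(r)$ is negligible.** Let $H$ be a subspace with $\dim H=O(r)$ and projection $\Pi$. Put $A_\alpha=(I-\Pi)P_\alpha(I-\Pi)$. We claim that

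$$E\max_{d(\alpha)\le r}\big|q_\alpha(e)-(e^{\rm T}A_\alpha e-\operatorname{tr}A_\alpha)\big|=o(r). \tag{14}$$

If $\|h\|^2=r$, every model with $d(\alpha)\le r$ has $R_h(\alpha)\le2r$. By homogeneity, for all $h$,

$$E\max_{d(\alpha)\le r}\langle w,P_\alpha h\rangle\le\|h\|\,r^{-1/2}B(2r).$$

Now

$$\langle w,(P_\alpha-A_\alpha)u\rangle=\langle w,P_\alpha\Pi u\rangle+\langle(I-\Pi)u,P_\alpha\Pi w\rangle.$$

By Jensen's inequality, the expected maximum of the second term does not decrease when $(I-\Pi)u$ is replaced by $u$. Each term therefore has expected maximum at most $(\dim H/r)^{1/2}B(2r)=o(r)$.

By (10), both one-sided maxima of the variables in (14) have mean $o(r)$. The maximal absolute value is at most the sum of these two maxima plus the absolute value at any one index. The latter has mean $O(\sqrt r)$, which proves (14).

**Step 4: $D(r)=o(r)$.** Suppose that $D(r)\ge\epsilon r$ along a subsequence, with $\epsilon\in(0,1]$. Only models with $d(\alpha)\le r$ appear in this step. Fix

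$$\theta=\epsilon^2/400,\qquad\gamma=(\epsilon/4)^3,\qquad\tau=\gamma\theta/576.$$

*(a) Removing a common part.* The construction adapts to subspaces the passage to a spread family in sunflower arguments (Alweiss et al., 2021).

Since $-q_\alpha\le r$, the event $\mathcal E=\{\max_\alpha(-q_\alpha(e))\ge\epsilon r/2\}$ has probability at least $\epsilon/2$. Let $\mu$ be the law of a maximizing index given $\mathcal E$. For a subspace $H$ with projection $P_H$, put

$$Z(H)=\sum_\alpha\mu(\alpha)\exp\{\theta\operatorname{tr}(P_\alpha P_H)\},\qquad\text{so that}\qquad1\le Z(H)\le\exp(\theta r).$$

Choose $H$ to maximize $\log Z(H)-\tau^2\dim H$. A maximizer exists by compactness. Comparison with $H=\{0\}$ gives $\dim H\le\theta r/\tau^2$, so (14) applies. Define $A_\alpha$ as in Step 3, and let

$$\nu(\alpha)=\mu(\alpha)\exp\{\theta\operatorname{tr}(P_\alpha P_H)\}/Z(H).$$

Fix $\alpha$ and put $H'=H+V_\alpha$. The matrix $A_\alpha$ satisfies $0\preceq A_\alpha\preceq I$ and has range in $H'\cap H^\perp$. Hence $A_\alpha\preceq P_{H'}-P_H$, and

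$$\operatorname{tr}(A_\alpha A_\beta)=\operatorname{tr}(A_\alpha P_\beta)\le\operatorname{tr}\{P_\beta(P_{H'}-P_H)\}.$$

The maximality of $H$ now gives

$$\sum_\beta\nu(\beta)\exp\{\theta\operatorname{tr}(A_\alpha A_\beta)\}\le Z(H')/Z(H)\le\exp(\tau^2r).$$

By Markov's inequality, for every $\alpha$,

$$\nu\{\beta:\operatorname{tr}(A_\alpha A_\beta)>3\tau^2r/\theta\}\le\exp(-2\tau^2r). \tag{15}$$

*(b) The remaining parts are large.* Let $\mathcal C=\{\alpha:\operatorname{tr}A_\alpha\le\epsilon r/4\}$. If $\mathcal C$ is nonempty, the function $F(e)=\max_{\mathcal C}(-q_\alpha(e))_+$ is $2\sqrt r$-Lipschitz. Since $e^{\rm T}A_\alpha e\ge0$, (14) gives $EF\le\epsilon r/4+o(r)$. By (F1), for large $n$,

$$P(F\ge\epsilon r/2)\le\exp\{-(\epsilon r/5)^2/(8r)\}=\exp(-2\theta r).$$

Thus $\mu(\mathcal C)\le(2/\epsilon)\exp(-2\theta r)$, and $\nu(\mathcal C)\le\exp(\theta r)\mu(\mathcal C)\to0$.

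For $\alpha\notin\mathcal C$, the matrix $A_\alpha$ has rank at most $r$, so

$$\operatorname{tr}A_\alpha^2\ge\operatorname{tr}A_\alpha^3\ge(\operatorname{tr}A_\alpha)^3/r^2\ge\gamma r. \tag{16}$$

*(c) Choosing a sublist.* For large $n$ there is a set $\mathcal G$, disjoint from $\mathcal C$, with $\nu(\mathcal G)\ge1/\{2(r+2)^2\}$, on which $d(\alpha)$ and $a=\lceil\operatorname{tr}A_\alpha^2\rceil$ are constant.

Repeatedly pick a remaining $\alpha\in\mathcal G$ and delete the set in (15). That set contains $\alpha$ itself, by (16). For large $n$ this produces at least $\exp(\tau^2r)$ models. Put

$$m=\tau^2a/4,\qquad h=\tau^3\gamma r/48,\qquad M=\lfloor\exp(m-2h)\rfloor.$$

As $\gamma r\le a\le r+1$, we have $1\le M\le\exp(\tau^2r)$. Our sublist consists of the first $M$ models picked, labeled $1,\dots,M$. They satisfy

$$\operatorname{tr}(A_iA_j)\le3\tau^2r/\theta\qquad(i\ne j). \tag{17}$$

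*(d) A signal that cannot be located.* Let $i$ be uniform on $\{1,\dots,M\}$, and let $f=\sqrt\tau A_i^{1/2}g$. Given $i$, the observation $y$ has the density $p_i$ of $N(0,I+\tau A_i)$. Let $p_0$ be the standard Gaussian density.

Under $p_i$, the variable $\log(p_i/p_0)$ has variance $\tau^2\operatorname{tr}A_i^2/2\le r$. Its mean is

$$\tfrac12\{\tau\operatorname{tr}A_i-\log\det(I+\tau A_i)\}\le\frac{\tau^2}{4}\operatorname{tr}A_i^2-\frac{\tau^3}{12}\operatorname{tr}A_i^3\le m-4h.$$

Here we used (16) and the inequality $x-\log(1+x)\le x^2/2-x^3/6$ on $[0,2/3]$.

Split according to whether $p_i\le\exp(m-3h)p_0$, and apply Chebyshev's inequality to the complement. For every rule,

$$P(\hat\alpha=i)\le\frac{\exp(m-3h)}{M}+\frac r{h^2}\to0. \tag{18}$$

*(e) Every other model is worse.* Since $f\in H^\perp$, we have $\|P_jf\|^2=f^{\rm T}A_jf$. The dimensions are equal, so

$$\min\{L_f(j),R_f(j)\}-R_f(i)=f^{\rm T}A_if-f^{\rm T}A_jf-(-q_j(e))_+. \tag{19}$$

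The first term is $\tau g^{\rm T}A_i^2g=\tau a+o_p(r)$.

For the second, apply (F2) to $A_i^{1/2}A_jA_i^{1/2}$ with $x=2\tau^2r$. By (17) and a union bound, with probability tending to one,

$$\max_{j\ne i}f^{\rm T}A_jf\le12\tau^3r/\theta=\tau^2\gamma r/48.$$

For the third, apply (F2) with $x=m-h$, and note that $M\exp(-x)\le\exp(-h)\to0$. With probability tending to one,

$$\max_{j\le M}(\operatorname{tr}A_j-e^{\rm T}A_je)\le2\sqrt{a(m-h)}\le\tau a-2h/\tau=\tau a-\tau^2\gamma r/24.$$

The right side is positive. By (14) it also bounds $\max_j(-q_j(e))_+$, up to $o_p(r)$.

The terms $\tau a$ cancel, so (19) is at least $\tau^2\gamma r/48-o_p(r)$, simultaneously for all $j\ne i$. Moreover, $R_f(i)\le\|f\|^2+r\le2r$ with probability tending to one. Together with (18), this contradicts (12).

**Step 5: $U(r)=o(r)$.** By Step 4,

$$E\max_{d(\alpha)\le r}(-q_\alpha(e))_+\le D(r)+\sqrt{2r}=o(r).$$

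On sublists with dimensions at most $r$, (12) therefore improves to

$$R_f(\hat\alpha)\le R_f^*+o_p(r). \tag{20}$$

For each dimension $k\le r$ that occurs in the list, let $m_k=E\max_{d(\alpha)=k}\|P_\alpha w\|$. We show that $m_k\le\sqrt k+o(\sqrt r)$ along any sequence $k=k(n)$, and hence uniformly in $k$. The case $k=0$ is trivial.

Let $t=t(w)$ be a unit vector in $\bigcup_{d(\alpha)=k}V_\alpha$ that maximizes $\langle w,t\rangle$, so that $m_k=E\langle w,t\rangle$. Fix $\delta>0$ and take $f=\delta\sqrt r\,t$. Let $\beta$ be the output of the rule for the sublist of models of dimension $k$.

Here $R_f^*=k$, so (20) gives $\|t-P_\beta t\|\to_p0$. By (F3), $I(w;\beta)\le\delta^2r/2$. Then (F4) gives

$$E\langle w,P_\beta t\rangle\le E\|P_\beta w\|\le\sqrt k+\delta\sqrt r.$$

Both $t$ and $P_\beta t$ lie in $\mathcal V\cap\mathbb B(0,1)$. The supremum of $\langle w,s-s'\rangle$ over all pairs in that set has second moment $O(r)$, by (13) with $\eta=2$ and (F1). For fixed $\eta$, (13) and the Cauchy–Schwarz inequality give

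$$E\langle w,t-P_\beta t\rangle\le\omega(\eta)\sqrt r+O(\sqrt r)\,P(\|t-P_\beta t\|>\eta)^{1/2}.$$

Letting $n\to\infty$ and then $\eta,\delta\to0$ proves the bound on $m_k$.

Finally, put $Y=\max_{d(\alpha)\le r}\{\|P_\alpha e\|-\sqrt{d(\alpha)}\}$. By (F1), $\operatorname{Var}Y\le1$ and

$$-1\le EY\le o(\sqrt r)+\sqrt{2\log(r+1)}.$$

Hence $EY^2=o(r)$. Since $q_\alpha(e)\le Y^2+2\sqrt r\,|Y|$, we obtain $U(r)=o(r)$. Thus (iii) implies (v). ∎

## C. Proof of Theorem 2

The component of $y$ orthogonal to the span of the candidates affects no difference of losses. Under the priors below it acts only as independent randomization. We may therefore work within the span.

Let $\kappa=2E\max_\alpha\langle w,P_\alpha u\rangle$. By (10), $E\max_\alpha\pm q_\alpha(e)\le\kappa$.

If the regression function is $g$, then

$$L_g(\alpha)=\|g\|^2-\langle g-e,P_\alpha(g+e)\rangle,$$

and $g-e$ is independent of $y=g+e$. So for every rule,

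$$E\operatorname{reg}(\tilde\alpha,g)=\kappa. \tag{21}$$

Fix $f$ and put $\Delta(\alpha)=R_f(\alpha)-R_f^*$. Define

$$\Lambda(s)=E\max_\alpha\{2s\langle P_\alpha f,g\rangle-\Delta(\alpha)\},$$

an offset complexity of the kind used by Liang et al. (2015). It is convex in $s$, and $\Lambda(0)=0$.

*Upper bound for $C_p$.* The $C_p$ choice $\hat\alpha$ maximizes $-\Delta(\alpha)+2\langle P_\alpha f,e\rangle+q_\alpha(e)$. This expression has mean zero at a risk minimizer. Hence

$$E\Delta(\hat\alpha)\le2E\langle P_{\hat\alpha}f,e\rangle+\kappa.$$

Doubling and subtracting $E\Delta(\hat\alpha)$ gives $E\Delta(\hat\alpha)\le\Lambda(2)+2\kappa$. By (9),

$$\operatorname{reg}(C_p,f)\le E\Delta(\hat\alpha)+2\kappa\le\Lambda(2)+4\kappa. \tag{22}$$

*Lower bound for $\tilde\alpha$.* Let the regression function be $F=(f+2g)/\sqrt5$. Up to a term free of $\alpha$, the quantity $-5L_F(\alpha)$ equals

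$$T(\alpha)=-\Delta(\alpha)+4\langle P_\alpha f,g\rangle+4q_\alpha(g)-5q_\alpha(e).$$

Evaluate $T$ at a maximizer of its first two terms. That index is independent of $e$, so

$$E\max_\alpha T(\alpha)\ge\Lambda(2)-4\kappa.$$

Observing $y$ amounts to observing the standard Gaussian vector $z=(2g+\sqrt5e)/3$. Gaussian conditioning gives

$$E(g\mid z)=\tfrac23z,\qquad E\{q_\alpha(g)\mid z\}=\tfrac49q_\alpha(z),\qquad E\{q_\alpha(e)\mid z\}=\tfrac59q_\alpha(z).$$

Therefore $E\{T(\alpha)\mid z\}=-\Delta(\alpha)+\tfrac83\langle P_\alpha f,z\rangle-q_\alpha(z)$. By convexity of $\Lambda$,

$$ET(\tilde\alpha)\le\Lambda(4/3)+\kappa\le\tfrac23\Lambda(2)+\kappa.$$

Subtracting gives $5E\operatorname{reg}(\tilde\alpha,F)\ge\Lambda(2)/3-5\kappa$. Combining this with (21) and (22) proves (5). ∎

## D. Proof of Proposition 1

Let $r_n=d=\lfloor\log n\rfloor$, $\pi=P(\chi_d^2>2d)$ and $M=\lceil d/\pi\rceil$. By Cramér's theorem, $\log\pi=-d(1-\log2)/2+o(d)$, so $Md\le n$ for large $n$. Let the list consist of $\{0\}$ and $M$ mutually orthogonal subspaces of dimension $d$.

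At $f=0$ the minimal loss and risk are zero. With probability at least $1-\exp(-d)$, $C_p$ selects a nonzero model, whose loss and risk are both at least $d$. So $C_p$ is not efficient in either sense.

Cramér's theorem and a union bound also give $\max_i\|P_ie\|\le\{\sqrt2+o_p(1)\}\sqrt d$. Fix $\eta\in(0,1)$, and use $\mathrm{GIC}_\lambda$ with $\lambda=(\sqrt2+2\eta)^2$. Call a nonzero model $i$ weak if $\|P_if\|\le\eta\sqrt d$. With probability tending to one, uniformly in $f$, the criterion prefers $\{0\}$ to every weak model. A weak model improves on the loss or risk of $\{0\}$ by at most $\eta^2d$.

The remaining models, including $\{0\}$, number at most $2+R_f^*/(\eta^2d)$. Let $\xi'$ be the maximum in Lemma 1, taken over these models only. By Chebyshev's inequality and a union bound, with $C$ universal,

$$P(\xi'>x)\le\frac{C\{2+R_f^*/(\eta^2d)\}}{x^2(R_f^*+d)}\le\frac{2C}{x^2\eta^2d}.$$

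By (9), both ratios in (3) are then at most $1+(\lambda-2)+O(\eta^2)+o_p(1)$, uniformly in $f$. Letting $\eta\to0$ slowly enough gives an efficient rule. ∎

## E. Proof of Theorem 3

*Sufficiency.* Fix any sequence $r\ge r_n$ with $N=N_n(r)\ge1$. By (F1), $B(r)\le\sqrt{2r\log N}$. For $0<\lambda\le1/4$ and $d(\alpha)\le r$, we have $\log E\exp\{\pm\lambda q_\alpha(e)\}\le2\lambda^2r$. Hence $U(r)$ and $D(r)$ are at most $\lambda^{-1}\log N+2\lambda r$. Under (8) all three are $o(r)$, and (W) follows from (11).

*Necessity.* Assume that the statements of Theorem 1 hold and that (8) fails. Then there is a fixed $c\in(0,1]$ such that, along a subsequence, $\log N_n(r)\ge2cr$ for some $r\ge r_n$. For large $n$ we can choose a sublist $\mathcal B$ of subsets of a common size $k\le r$, with $cr\le\log|\mathcal B|\le2r$.

Let $\alpha=\{j_1<\dots<j_k\}$ be uniform on $\mathcal B$. Define the conditional code lengths

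$$\ell_s(\alpha)=-\log P(j_s\mid j_1,\dots,j_{s-1}),\qquad\text{so that}\qquad\sum_s\ell_s(\alpha)=\log|\mathcal B|.$$

For fixed $\delta>0$ and independent random signs $\zeta_s$, take

$$f=\delta\sum_{s=1}^k\zeta_s\sqrt{1+\ell_s(\alpha)}\;x_{j_s}.$$

Let $\beta$ be the $C_p$ choice in $\mathcal B$. Since $E\|f\|^2\le3\delta^2r$, (F3) gives $I(\alpha;\beta)\le3\delta^2r/2$.

Risk efficiency gives $b_f(\beta)=o_p(r)$. With $J=\{s:j_s\notin\beta\}$, assumption (7) gives

$$b_f(\beta)\ge c_0\delta^2\sum_{s\in J}\{1+\ell_s(\alpha)\}.$$

So for each fixed $\eta\in(0,1)$, with probability tending to one,

$$\sum_{s\in J}\{1+\ell_s(\alpha)\}\le\eta r. \tag{23}$$

We count the $\alpha\in\mathcal B$ that satisfy (23) for a given $\beta$. Such an $\alpha$ has $|J|=|\beta\setminus\alpha|\le\eta r$. There are therefore at most $(3/\eta)^{2\eta r}$ possible pairs $(J,\beta\setminus\alpha)$. Each pair determines $j_s$ for all $s\notin J$.

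Fix a pair. Generate a sequence by inserting the determined entries at positions outside $J$ and drawing the other entries from the conditional laws above, stopping if a prefix has probability zero. A compatible $\alpha$ is produced with probability $\exp\{-\sum_{s\in J}\ell_s(\alpha)\}$, which is at least $\exp(-\eta r)$ under (23). Each pair thus accounts for at most $\exp(\eta r)$ sets.

Conditioning on the indicator of (23) now bounds the conditional entropy:

$$H(\alpha\mid\beta)\le\log2+\eta r+2\eta r\log(3/\eta)+o(1)\log|\mathcal B|.$$

Since $\log|\mathcal B|=I(\alpha;\beta)+H(\alpha\mid\beta)$, we obtain

$$c\le\tfrac32\delta^2+\eta+2\eta\log(3/\eta).$$

This is false for small $\delta$ and $\eta$. ∎
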